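# Stochastic Block Coordinate Hard Thresholding: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Gu (2016) state a linear convergence theorem for a variance reduced block coordinate method under a sparsity constraint. We show that the theorem is false as stated. We then give a short, self-contained proof of a corrected version with the same step sizes and contraction factor, for convex components whose average is restricted strongly convex. There are three changes. The sparsity level in the smoothness assumption and the gradient norm grows with the number of blocks. Intermediate batch sizes require unrestricted smoothness. The statistical error gains one term. Three quadratic counterexamples show that none of these changes can be omitted altogether.

## 1 INTRODUCTION

Many estimators in high dimensional statistics are defined by

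$$\min_\beta\ F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s,\tag{1.1}$$

with convex, differentiable $f_i:\mathbb R^d\to\mathbb R$. For this problem, Chen and Gu (2016) proposed the algorithm ASBCDHT. It updates one of $k$ coordinate blocks along a variance reduced mini-batch gradient and then applies hard thresholding. Their Theorem 5.4 asserts that the objective gap to an $s^*$-sparse parameter $\beta^*$ contracts by an explicit factor $\alpha$ per stage, up to a statistical error.

That statement has no proof at full strength, because it fails in three independent ways (Theorem 4.4). We prove a corrected statement (Theorem 4.3), which is compared with the original in Table 1.

*Table 1: The original and corrected statements.*

| | Chen and Gu (2016) | Theorem 4.3 |
|---|---|---|
| Algorithm, step sizes, factor $\alpha$ | Algorithm 1, (4.1), (4.2) | unchanged |
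| Level of restricted strong convexity | $2s+s^*$ | $s+s^*$ |
| Level of smoothness, batch size $1$ or $n$ | $2s+s^*$ | $(k+1)s+s^*$ |
| Level of smoothness, other batch sizes | $2s+s^*$ | $d$ |
| Statistical error | gradient norm at level $2s+s^*$ | level $(k+1)s+s^*$, plus one term |

The proof rests on the identity

$$\langle\nabla F(\beta),\beta-\beta^*\rangle=F(\beta)-F(\beta^*)+D(\beta^*,\beta),\tag{1.2}$$

where $D$ is the Bregman divergence of $F$. One half of $D(\beta^*,\beta)$ absorbs the current iterate's contribution to the second moment of the step. The other half absorbs the expansion caused by thresholding. What remains telescopes with equal weights.

Section 2 discusses earlier work, and Section 3 recalls the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A proves the corrected theorem, and Appendix B constructs the counterexamples.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $u_I$ for $u$ with its entries outside $I$ set to zero. The operator $\mathrm{HT}(u,s)$ keeps the $s$ entries of largest magnitude, breaking ties by index. We use the norm $\|u\|_{(r)}=\max_{|I|\le r}\|u_I\|$. Throughout, $n\ge2$, $1\le s^*<s\le d$ and $\|\beta^*\|_0\le s^*$. We set

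$$g=\nabla F(\beta^*),\qquad \Delta(\beta)=F(\beta)-F(\beta^*),$$
$$D(\beta,\beta')=F(\beta)-F(\beta')-\langle\nabla F(\beta'),\beta-\beta'\rangle .$$

## 2 RELATED WORK

The gradient estimator, and the plan of summing a distance recursion over a stage, are due to Johnson and Zhang (2013). Zhao et al. (2014) combined them with coordinate blocks and mini-batches for convex problems.

The closest analyses under a sparsity constraint are those of Li et al. (2016) and Shen and Li (2018), which treat one block and one component per step. In Theorem 3.7 of the extended version of Li et al., the thresholding factor is compounded over the inner loop. Its bound also has an additional term involving the previous stage's estimation error, which must be controlled separately. Our argument needs neither the compounding nor a second recursion. Lemma A.1 is a form of their Lemma 3.3, whose sharp constant was found by Shen and Li. Lemma A.2 is the restricted form of a textbook inequality (Nesterov, 2004, Theorem 2.1.5). We prove both.

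Liu and Barber (2020) offset thresholding against strong convexity in the deterministic case. De Vazelhes et al. (2025) developed this into short proofs for stochastic methods with growing batches, using weighted telescoping sums. Bounding gradient noise by a divergence based at the current iterate appears in Defazio et al. (2014) and Allen-Zhu (2017). Our proof combines these two ideas. We know of no earlier counterexample to the theorem of Chen and Gu.

## 3 THE ALGORITHM

Fix a partition $G_1,\dots,G_k$ of the coordinates, a batch size $b$, a step size $\eta$ and a stage length $m$.

**Algorithm 1** (Chen and Gu, 2016). Start from an $s$-sparse $\tilde\beta^{(0)}$. For $\ell=1,2,\dots$:

1. Set $\beta^{(0)}=\tilde\beta=\tilde\beta^{(\ell-1)}$, and draw $z$ uniformly from $\{0,\dots,m-1\}$.
2. For $t=0,\dots,z-1$, independently draw a uniform $b$-element subset $B\subseteq\{1,\dots,n\}$ and a uniform $j\in\{1,\dots,k\}$. Set
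$$v=\frac1b\sum_{i\in B}\big[\nabla f_i(\beta^{(t)})-\nabla f_i(\tilde\beta)\big]+\nabla F(\tilde\beta),\qquad \beta^{(t+1)}=\mathrm{HT}(\beta^{(t)}-\eta v_{G_j},s).$$
3. Set $\tilde\beta^{(\ell)}=\beta^{(z)}$.

In the analysis we run the inner loop for $m$ steps and draw $z$ afterwards. The output has the same distribution.

## 4 MAIN THEORY AND IMPLICATIONS

### 4.1 MAIN THEORETICAL RESULTS

**Assumption 4.1** (Restricted Strong Smoothness at level $r$). There is $\rho_+>0$ such that, for all $i$, all $\beta$ and all $r$-sparse $h$,
$$f_i(\beta+h)\le f_i(\beta)+\langle\nabla f_i(\beta),h\rangle+\tfrac{\rho_+}2\|h\|^2 .$$

**Assumption 4.2** (Restricted Strong Convexity at level $r$). There is $\rho_->0$ such that $D(\beta,\beta')\ge\frac{\rho_-}2\|\beta-\beta'\|^2$ whenever $\|\beta-\beta'\|_0\le r$.

The constants of Chen and Gu are

$$q=\frac{n-b}{b(n-1)},\qquad \tau=1+2\sqrt{\frac{s^*}{s-s^*}},\qquad \gamma=1-12\eta\rho_+q-6\eta\rho_+,$$
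$$\alpha=\frac{2k\,\tau^{m-1}(\tau-1)}{\rho_-\eta\gamma(\tau^m-1)}+\frac{12\eta\rho_+q}{\gamma},\tag{4.1}$$

and their conditions on the parameters are

$$0<\eta\le\frac1{18\rho_+},\qquad\alpha<1.\tag{4.2}$$

The first condition gives $\gamma\ge0$, and the second presupposes $\gamma\neq0$. Their Theorem 5.4 asserts that (4.2), with both assumptions at level $2s+s^*$, implies

$$\mathbb E\Delta(\tilde\beta^{(\ell)})\le\alpha^\ell\,\mathbb E\Delta(\tilde\beta^{(0)})+\frac{3\eta}{2\gamma(1-\alpha)}\|g\|_{(2s+s^*)}^2.\tag{4.3}$$

Our main result is the following correction.

**Theorem 4.3.** Let the $f_i$ be convex and put $r=(k+1)s+s^*$. Suppose that (4.2) holds and that Assumption 4.2 holds at level $s+s^*$. Suppose that Assumption 4.1 holds at level $r$ if $b\in\{1,n\}$, and at level $d$ otherwise. Then, for every $\ell$,

$$\mathbb E\Delta(\tilde\beta^{(\ell)})\le\alpha^\ell\,\mathbb E\Delta(\tilde\beta^{(0)})+\frac{3\eta}{2\gamma(1-\alpha)}\|g\|_{(r)}^2+\frac{\alpha}{\rho_-(1-\alpha)}\|g\|_{(s+s^*)}^2.\tag{4.4}$$

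Level $r$ suffices for every $b$ if $q$ is replaced by $1$ in $\gamma$ and $\alpha$.

**Theorem 4.4.** In each setting below there is a convex quadratic instance with $\|\beta^*\|_0=s^*=1$ that satisfies (4.2) and both assumptions at level $2s+s^*$, but violates (4.3) at $\ell=1$:

- (a) $k=1$, $b=n/2$ and $g=0$;
- (b) $k=n$, $b=1$ and $g=0$;
- (c) $k=b=1$, with both assumptions holding even at level $d$.

In each instance, $\rho_\pm$ can be taken to be the extreme sparse eigenvalues of $\nabla^2F$, as in Definition 5.1 of Chen and Gu.

**Remark 4.5.** Each instance isolates one change. By (a), restricted smoothness does not justify the mini-batch factor $q$. By (b), the smoothness level cannot remain $2s+s^*$ for all $k$. By (c), the last term of (4.4) cannot be deleted. We do not claim that our replacements are the smallest possible. In particular, we do not show that the gradient norm must be taken at level $r$.

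**Remark 4.6.** If $k=1$, $b\in\{1,n\}$ and $g=0$, Theorem 4.3 gives exactly (4.3) under the original hypotheses.

For general $k$, $b$ and $g$, the original two assumptions still give (4.4) with different constants. Replace $q$ by $1$ and $\rho_+$ by $c\rho_+$ throughout, including in (4.2), where $c=\lceil(k+1)/2\rceil$. To see this, split an $r$-sparse $h$ into $c$ disjointly supported, $(2s+s^*)$-sparse pieces $h_a$. Convexity gives
$$f_i(\beta+h)\le\frac1c\sum_a f_i(\beta+ch_a)\le f_i(\beta)+\langle\nabla f_i(\beta),h\rangle+\frac{c\rho_+}2\|h\|^2.$$

### 4.2 IMPLICATION FOR STATISTICAL ESTIMATION

**Corollary 4.7.** Under the hypotheses of Theorem 4.3, let $\mathcal E$ be the sum of the last two terms in (4.4), and let $\Delta_0=\max\{\mathbb E\Delta(\tilde\beta^{(0)}),0\}$. Then

$$\mathbb E\|\tilde\beta^{(\ell)}-\beta^*\|\le\alpha^{\ell/2}\sqrt{\frac{2\Delta_0}{\rho_-}}+\sqrt{\frac{2\mathcal E}{\rho_-}}+\frac{2\|g\|_{(s+s^*)}}{\rho_-}.$$

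**Remark 4.8.** If $k,\rho_\pm,\eta,\gamma,\alpha$ and $s/s^*$ are treated as constants, the last two terms are $O(\sqrt{s^*}\|g\|_\infty)$. This is the order that Chen and Gu use for sparse linear and generalized linear models. It gives the rate $\sqrt{s^*\log d/n}$ whenever $\|g\|_\infty=O(\sqrt{\log d/n})$.

## 5 CONCLUSIONS

The published bound for ASBCDHT fails under its stated hypotheses. With the smoothness levels and statistical error in Table 1, the published contraction factor follows from two elementary inequalities and one telescoping sum. Our counterexamples are large worst-case constructions, and they do not bear on the reported experiments.

## A PROOF OF THE MAIN THEORY

### A.1 TWO ELEMENTARY LEMMAS

**Lemma A.1.** Let $s\ge2s^*$, and let $T$ be the set of $s$ indices kept by $\mathrm{HT}(y,s)$. If $I\supseteq T\cup\operatorname{supp}\beta^*$, then
$$\|\mathrm{HT}(y,s)-\beta^*\|^2\le\tau\|(y-\beta^*)_I\|^2.$$

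*Proof.* Put $e=y-\beta^*$, $S=\operatorname{supp}\beta^*\setminus T$ and $\delta=\sqrt{s^*/(s-s^*)}\le1$. At least $s-s^*$ indices $i\in T$ have $e_i=y_i$. Each of these entries is at least as large in magnitude as every entry of $y_S$, so $\|y_S\|\le\delta\|e_T\|$. Hence the left side equals
$$\|e_T\|^2+\|\beta^*_S\|^2\le\|e_T\|^2+(\|e_S\|+\delta\|e_T\|)^2\le(1+\delta+\delta^2)\|e_{T\cup S}\|^2\le\tau\|e_I\|^2.\qquad\blacksquare$$

**Lemma A.2.** If the $f_i$ are convex and Assumption 4.1 holds at level $r$, then for all $\beta,\beta'$,
$$\frac1n\sum_i\|\nabla f_i(\beta)-\nabla f_i(\beta')\|_{(r)}^2\le2\rho_+D(\beta,\beta').$$

*Proof.* The function $\phi(u)=f_i(u)-f_i(\beta')-\langle\nabla f_i(\beta'),u-\beta'\rangle$ is nonnegative. With $h=\mathrm{HT}(\nabla\phi(\beta),r)$, smoothness gives $0\le\phi(\beta-h/\rho_+)\le\phi(\beta)-\|h\|^2/(2\rho_+)$. Average over $i$. $\blacksquare$

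### A.2 PROOF OF THEOREM 4.3

The first term of (4.1) equals $2k/(\rho_-\eta\gamma W)$, where $W=\sum_{t<m}\tau^{-t}$. Since $W\le\min\{m,(1-1/\tau)^{-1}\}$, $\gamma\le1$ and $\alpha<1$,

$$1-\frac1\tau\le\frac{\eta\rho_-}{2k},\qquad \frac{k}{\rho_-\eta m}+6\eta\rho_+q\le\frac\alpha2.\tag{A.1}$$

As $\rho_-\le\rho_+$, the first inequality gives $\tau<2$. Thus $s\ge2s^*$ and Lemma A.1 applies.

In Steps 1 and 2, we condition on the snapshot $\tilde\beta$ and the current iterate $\beta=\beta^{(t)}$.

**Step 1: the second moment.** Let $a_i=\nabla f_i(\beta)-\nabla f_i(\beta^*)$ and $c_i=\nabla f_i(\tilde\beta)-\nabla f_i(\beta^*)$. Write $a_B,c_B$ for their batch means and $\bar c$ for the mean of all $c_i$. Then
$$v=a_B-(c_B-\bar c)+g.$$
We claim that

$$\mathbb E\|a_B\|_{(r)}^2\le2\rho_+D(\beta^*,\beta),\qquad \mathbb E\|c_B-\bar c\|_{(r)}^2\le8q\rho_+D(\tilde\beta,\beta^*).$$

The first bound follows from Jensen's inequality and Lemma A.2. For the second there are three cases.

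- If $b=1$, or $q$ has been replaced by $1$, argue in the same way from $\|c_B-\bar c\|_{(r)}^2\le2\|c_B\|_{(r)}^2+2\|\bar c\|_{(r)}^2$.
- If $b=n$, then $c_B=\bar c$.
- Otherwise, use $\|\cdot\|_{(r)}\le\|\cdot\|$ and the variance formula for sampling without replacement, $\mathbb E\|c_B-\bar c\|^2=\frac qn\sum_i\|c_i-\bar c\|^2\le\frac qn\sum_i\|c_i\|^2$. Then apply Lemma A.2 at level $d$.

The weights $2\eta\rho_+$, $2/3$ and $\gamma/3$ sum to at most $1$. The triangle inequality and Cauchy–Schwarz with these weights give

$$\mathbb E\|v\|_{(r)}^2\le\frac{D(\beta^*,\beta)+2K}{\eta},\qquad K:=6\eta\rho_+qD(\tilde\beta,\beta^*)+\frac{3\eta}{2\gamma}\|g\|_{(r)}^2.\tag{A.2}$$

**Step 2: one iteration.** Fix $B$. Let $I$ be the union of $\operatorname{supp}\beta$, $\operatorname{supp}\beta^*$ and the $k$ index sets that thresholding would keep for the $k$ choices of block. Then $|I|\le r$, and $I$ does not depend on $j$. Apply Lemma A.1, expand the square and average over $j$:

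$$\frac1\tau\mathbb E_j\|\beta^{(t+1)}-\beta^*\|^2\le\|\beta-\beta^*\|^2-\frac{2\eta}k\langle v,\beta-\beta^*\rangle+\frac{\eta^2}k\|v\|_{(r)}^2.$$

The set $I$ no longer appears, so we can average over $B$. By $\mathbb Ev=\nabla F(\beta)$, (1.2) and (A.2), the right side has mean at most

$$\|\beta-\beta^*\|^2-\frac\eta kD(\beta^*,\beta)-\frac{2\eta}k\big(\Delta(\beta)-K\big).$$

By Assumption 4.2 and (A.1), the first two terms total at most $\|\beta-\beta^*\|^2/\tau$. Therefore

$$\Delta(\beta^{(t)})\le K+\frac{k}{2\eta\tau}\Big(\|\beta^{(t)}-\beta^*\|^2-\mathbb E\|\beta^{(t+1)}-\beta^*\|^2\Big).$$

**Step 3: one stage.** Take expectations given $\tilde\beta$ and average over $t<m$. The sum telescopes. Using Assumption 4.2 and (A.1) again,

$$\mathbb E\big[\Delta(\beta^{(z)})\mid\tilde\beta\big]\le K+\frac{k\|\tilde\beta-\beta^*\|^2}{2\eta m}\le\frac\alpha2D(\tilde\beta,\beta^*)+\frac{3\eta}{2\gamma}\|g\|_{(r)}^2.$$

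Since $\tilde\beta-\beta^*$ is $(s+s^*)$-sparse,

$$D(\tilde\beta,\beta^*)=\Delta(\tilde\beta)-\langle g,\tilde\beta-\beta^*\rangle\le\Delta(\tilde\beta)+\frac{\|g\|_{(s+s^*)}^2}{\rho_-}+\frac{\rho_-}4\|\tilde\beta-\beta^*\|^2.$$

The last term is at most $D(\tilde\beta,\beta^*)/2$. Moving it to the left and substituting gives

$$\mathbb E\Delta(\tilde\beta^{(\ell)})\le\alpha\,\mathbb E\Delta(\tilde\beta^{(\ell-1)})+\frac{3\eta}{2\gamma}\|g\|_{(r)}^2+\frac\alpha{\rho_-}\|g\|_{(s+s^*)}^2.$$

Iterating proves (4.4). $\blacksquare$

### A.3 PROOF OF COROLLARY 4.7

Let $x=\mathbb E\|\tilde\beta^{(\ell)}-\beta^*\|$. Assumption 4.2, Jensen's inequality and (4.4) give
$$\tfrac{\rho_-}2x^2-\|g\|_{(s+s^*)}\,x\le\alpha^\ell\Delta_0+\mathcal E.$$
Solve for $x$ and use the subadditivity of the square root. $\blacksquare$

## B PROOF OF THEOREM 4.4

We take $s^*=1$, $\rho_+=5$ and $\eta=1/2000$. Each instance is described with $\beta^*=0$ and $F(0)=0$, and with thresholding to $p=s-1$ entries. The original sparsity level is then $2s+s^*=2p+3$.

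To complete an instance, append a coordinate $\beta_0$ to any block and add $\frac52(\beta_0-R)^2$ to every $f_i$. Set this coordinate to $R$ in both $\beta^*$ and the starting point. Its partial derivative stays zero. A stage has finitely many outcomes, so for large $R$ this coordinate is always kept and the others evolve as described. Now $\|\beta^*\|_0=1$, and the largest sparse eigenvalue of $\nabla^2F$ is exactly $5$.

Since $\gamma\ge0.955$, the second term of (4.1) is less than $q/30$. With $k$ and a lower bound on $\rho_-$ fixed, the first term tends to zero as $m,s\to\infty$. So, for all large $m$ and $p$,

$$\alpha\le q/30.\tag{B.1}$$

Only a lower bound on $\rho_-$ is used, so $\rho_-$ may be the exact smallest sparse eigenvalue. Below, $y=\beta^{(t)}-\eta v_{G_j}$ is the vector before thresholding, and $e_1$ is the unit vector of coordinate $1$.

### B.1 PART (a): MINI-BATCHES

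Here every batch has its own coordinates, on which its noise does not average out.

Let $k=1$, $n=2b$ and $b\ge2/\eta^2$. Besides coordinate $1$, take disjoint sets $J_A$ of $p\ge2$ coordinates, one for each $b$-element set $A\subseteq\{1,\dots,n\}$. Define

$$a_i=e_1+p^{-1/2}\sum_{A\ni i}\mathbf 1_{J_A},\qquad f_i(\beta)=\tfrac12\|\beta\|^2+\tfrac12\langle a_i,\beta\rangle^2,\qquad\tilde\beta^{(0)}=e_1.$$

Since $\|a_i\|_{(2p+3)}^2\le4$, the assumptions hold with $\rho_+=5$ and $\rho_-\ge1$. Also $g=0$ and $F(e_1)=1$.

Let $H_B$ and $H$ be the batch and full Hessians. Then
$$y=(\mathrm{Id}-\eta H_B)\beta^{(t)}+\eta(H_B-H)e_1.$$
On $J_B$, every entry of the second term equals $\eta/(2\sqrt p)$. The first term has norm at most $\|\beta^{(t)}\|$ there, because the principal submatrix of $\mathrm{Id}-\eta H_B$ on $J_B\cup\operatorname{supp}\beta^{(t)}$ has eigenvalues in $[0,1]$. Thus, for every outcome,

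$$\|\beta^{(t+1)}\|\ge\|y_{J_B}\|\ge\eta/2-\|\beta^{(t)}\|.$$

It follows that $F(\beta^{(t)})+F(\beta^{(t+1)})\ge\eta^2/16$. For even $m$, this gives $\mathbb EF(\beta^{(z)})\ge\eta^2/32$. By (B.1) and $q\le1/b$, the right side of (4.3) is $\alpha\le\eta^2/60$. $\blacksquare$

### B.2 PART (b): COORDINATE BLOCKS

Here a rarely drawn component puts noise into whichever block is selected, and the noise decays slowly.

Let $b=1$ and $k=n$, with $n$ large in terms of $\eta$. Then choose $m\ge4n$ and $p\ge5$ large enough for (B.1). Block $j$ contains a set $J_j$ of $p-1$ coordinates, and block $1$ also contains coordinate $1$. With $J=\bigcup_jJ_j$ and $a=e_1+(p-1)^{-1/2}\mathbf 1_J$, define

$$f_i(\beta)=\frac{\beta_1^2}{2n}+\frac12\|\beta_J\|^2+\frac{\mathbb 1\{i=1\}}2\langle a,\beta\rangle^2,\qquad\tilde\beta^{(0)}=e_1.$$

Since $\|a\|_{(2p+3)}^2\le4$, the assumptions hold with $\rho_+=5$ and $\rho_-\ge1/n$. Also $g=0$ and $F(e_1)=1/n$.

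Suppose that (4.3) holds, so that $\mathbb EF(\beta^{(z)})\le1/(30n)$. Call time $t$ *good* if $F(\beta^{(t)})\le1/(8n)$, and let $\pi_t$ be the probability of this event. Markov's inequality gives $\sum_{t<m}\pi_t\ge m/2$, and hence $\sum_{t<m-n}\pi_t\ge m/4$.

Put $Q_t=\|\beta^{(t)}_J\|_{(p-1)}^2$. Thresholding keeps the $p-1$ largest entries of $y_J$, so $Q_{t+1}=\|y_J\|_{(p-1)}^2$. Each coordinate lies outside the selected block with probability $1-1/n$. Therefore $\mathbb E_jQ_{t+1}\ge(1-1/n)Q_t$, whichever component is drawn.

At a good time, $|\langle a,\beta^{(t)}\rangle|\le1/2$ and $Q_t\le\|\beta^{(t)}_J\|^2\le1/(4n)$. If component $1$ and block $j$ are then drawn,

$$y_{J_j}=(1-\eta)\beta^{(t)}_{J_j}+\eta\big(1-\tfrac1n-\langle a,\beta^{(t)}\rangle\big)a_{J_j}.$$

As $\|a_{J_j}\|=1$, for large $n$ this yields
$$Q_{t+1}\ge\Big(\frac\eta2-\frac\eta n-\frac1{2\sqrt n}\Big)^2\ge Q_t+\frac{\eta^2}5.$$
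Combining the two bounds,
$$\mathbb EQ_{t+1}\ge\Big(1-\frac1n\Big)\mathbb EQ_t+\frac{\eta^2\pi_t}{5n}.$$
Unroll this recursion and use $\sum_{h<n}(1-1/n)^h\ge n/2$:

$$\mathbb EF(\beta^{(z)})\ge\frac1{2m}\sum_{t<m}\mathbb EQ_t\ge\frac{\eta^2}{20m}\sum_{t<m-n}\pi_t\ge\frac{\eta^2}{80}.$$

For large $n$ this exceeds $1/(30n)$, a contradiction. $\blacksquare$

### B.3 PART (c): THE STATISTICAL ERROR

Here one stage increases the expected objective, although $g$ is arbitrarily small. Let $k=b=1$ and $N=10/\eta^2$. We first threshold to $N$ entries, and enlarge this number at the end.

**The instance.** Take *main* coordinates $1,\dots,N$ and further disjoint sets $J_1,\dots,J_{n/2}$ of $N$ coordinates each, with union $J$. Let $\varepsilon>0$ be sufficiently small in terms of $N$, and put

$$u_j=\varepsilon^j\beta_j,\qquad U=\sum_{j=1}^Nu_j,\qquad\lambda_j=N-j-2,\qquad\theta_i=N^{-1/2}\mathbf 1_{J_i}.$$

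The $n$ components are

$$f_{i,\pm}(\beta)=\tfrac12\big(U\pm\langle\theta_i,\beta\rangle\big)^2+\sum_{j=1}^N\big(\tfrac12u_j^2-\lambda_ju_j\big)+\tfrac12\|\beta_J\|^2.$$

Their Hessians have all eigenvalues in $[\varepsilon^{2N},3]$. Moreover, $\|g\|^2=\sum_j\lambda_j^2\varepsilon^{2j}\le1$ and $F\ge-\frac12\sum_j\lambda_j^2$. Start at $u_1=\dots=u_N=1$ and $\beta_J=0$, where $F=3N$.

**The trajectory.** With probability at least $1-m^2/n$, no index $i$ is drawn twice during the stage. We work on this event. When $(i,\pm)$ is drawn we have $\beta^{(t)}_{J_i}=0$, so the gradient step acts as follows:

- Each $u_j$ decreases by $\eta\varepsilon^{2j}(U+u_j-\lambda_j)$.
- The $N$ entries in $J_i$ acquire magnitude $\eta|N-U|/\sqrt N$.
- All other entries in $J$ are multiplied by $1-\eta$.

We show by induction that at each time $t$ there is $a\in\{1,\dots,N+1\}$ with two properties. For $j<a$, we have $u_j=0$. For $j\ge a$, we have $u_j>0$, and every step so far has lowered $u_j$ by between $\eta\varepsilon^{2j}$ and $(N+3)\eta\varepsilon^{2j}$.

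This holds at $t=0$. Suppose it holds up to time $t$. Then $0\le U\le N$ throughout, so $|U+u_j-\lambda_j|\le N+3$ and all entries of $y_J$ have magnitude at most $\eta\sqrt N$.

If $a\le N$, then $u_a>0$ forces $t\eta\varepsilon^{2a}<1$. For $j>a$ this gives $u_j\ge1-(N+3)\varepsilon^2\ge1-1/N$. Hence $U\ge N-a-1$, and $U+u_j-\lambda_j\ge1$ for every $j\ge a$. The next decrements therefore lie in the required range. It remains to check the thresholding.

- For $j>a$, we have $y_j\ge1/(2\varepsilon)>\eta\sqrt N$. This exceeds every entry in $J$, so $j$ is kept.
- Suppose $j<a$, or $j=a$ and $y_a\le0$. Then $|y_j|\le(N+3)\eta\varepsilon$, and $u_j\le1/2$ before the step. So $N-U\ge1/2$, and the $N$ new entries in $J_i$ have magnitude at least $\eta/(2\sqrt N)>|y_j|$. Thus $j$ is discarded.
- If $y_a>0$, the two properties persist whether $a$ is kept or discarded.

This completes the induction.

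All main coordinates therefore vanish from time $t_0=\lceil1/(\eta\varepsilon^{2N})\rceil$ on. After that $U=0$, and each step creates $N$ entries of total norm $\eta N$. For $t>t_0$, the iterate is supported on $J$ and has norm at least $\eta N$. Hence
$$F(\beta^{(t)})\ge\eta^2N^2/2=5N.$$
Take $m$ large compared with $t_0$, and then $n$ large compared with $m^2$. The lower bound on $F$ depends only on $N$, so we obtain $\mathbb EF(\beta^{(z)})\ge4N$.

**Enlarging the sparsity level.** Let $V$ be the linear isometry that replaces each coordinate by $M$ consecutive copies, scaled by $M^{-1/2}$. Replace each component $f$ by
$$\hat f(\beta)=f(V^\top\beta)+\tfrac12\|\beta-VV^\top\beta\|^2,$$
and set $p=NM$. Then $\nabla\hat f(V\beta)=V\nabla f(\beta)$. Since ties are broken by index, $\mathrm{HT}(Vy,NM)=V\,\mathrm{HT}(y,N)$. Started from the image of the old starting point, the new trajectory is the image of the old one. The objective values, the norm $\|g\|$ and the eigenvalue bounds are unchanged.

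Since $q=1$ and $\rho_-\ge\varepsilon^{2N}$ for every $n$, we can choose $M$ and $m$ large enough for (B.1) before choosing $n$. The right side of (4.3) is then at most $3N/30+1$, while the left side is at least $4N$. $\blacksquare$
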